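\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,framed,pifont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mat}[1]{\bm{\mathbf{#1}}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\RP}{\textsf{RP}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A Sharp Condition-Number Threshold for Normalizing Constants\\ of Exponentiated Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

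\begin{document}
\maketitle

\begin{abstract}
We consider \emph{exponentiated determinantal point processes}, which give a subset $S$ the weight $\det(\mat{A}_{S,S})^p$, and \emph{products} of determinantal point processes, which multiply the principal minors of $m$ matrices. Their normalizing constants are hard to approximate in the worst case. We ask how the complexity depends on the \emph{condition number} $\kappa$ of the $n\times n$ input, and we find a computational phase transition at
\[
\kappa_c(p)=\left(\frac{\sqrt{p-1}+1}{\sqrt{p-1}-1}\right)^{2}.
\]
Our results are as follows.
\begin{itemize}
\item For every $p>2$ and $\kappa>\kappa_c(p)$, it is \NP-hard to approximate $\sum_S\det(\mat{A}_{S,S})^p$ within a factor of $2^{cn}$ for some $c>0$.
\item For every $p$ above an absolute constant and every $\kappa\le\kappa_c(p)$, the same sum has a fully polynomial-time randomized approximation scheme. For these exponents the threshold is exact, and the critical point is on the tractable side.
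\item For products of $m\ge3$ possibly different matrices, the threshold lies between $\kappa_c(m+5)$ and $\kappa_c(m)$. It therefore equals $1+4/\sqrt m+8/m+\bigO(m^{-3/2})$.
\end{itemize}
The algorithms assume nothing about rank or sparsity, and they allow arbitrary diagonal scaling of the input. All three results carry over to subsets of a fixed size.
\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Determinantal point processes} (DPPs) are a standard model for drawing a diverse subset of $n$ items \citep{KT12}. A positive semi-definite matrix $\mat{A}$ gives each $S\subseteq[n]$ the weight $\det(\mat{A}_{S,S})$. Typically $\mat{A}=\mat{Q}\mat{R}\mat{Q}$, where the diagonal matrix $\mat{Q}$ holds the quality scores of the items and $\mat{R}$ holds their similarities.

Two extensions strengthen the repulsion between items. An \emph{exponentiated DPP} (E-DPP) raises the weight to a power $p$ \citep{MSJ18}, and a \emph{product DPP} ($\Pi$-DPP) multiplies the weights given by $m$ matrices \citep{OM21}. Inference in these models rests on the \emph{normalizing constants}
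\[
\ZZ^p(\mat{A})\triangleq\sum_{S\subseteq[n]}\det(\mat{A}_{S,S})^p,
\qquad
\ZZ_m(\mat{A}^1,\ldots,\mat{A}^m)\triangleq\sum_{S\subseteq[n]}\prod_{\ell\in[m]}\det(\mat{A}^\ell_{S,S}).
\]

\citet{OM21} proved that $\ZZ_3$ is \NP-hard to approximate even within exponential factors, so efficient algorithms need some assumption on the input. They gave algorithms for low rank and for small treewidth. Neither assumption covers a dense matrix of full rank. However, their hard instances are singular, whereas diagonal matrices are trivial to handle. The condition number of $\mat{R}$ interpolates between these extremes, which leads to our question:

\begin{framed}
\centering
\emph{How ill-conditioned can the input be before normalization becomes hard?}
\end{framed}

\subsection{Our Contributions}

Call $\mat{A}$ \emph{$\kappa$-conditioned} if $\mat{A}=\mat{Q}\mat{R}\mat{Q}$ for a positive diagonal matrix $\mat{Q}$ and a symmetric positive definite matrix $\mat{R}$ with $\lambda_{\max}(\mat{R})\le\kappa\,\lambda_{\min}(\mat{R})$. Our algorithms do not need to know this factorization. For $p>2$ and $\kappa>1$, define
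\[
\kappa_c(p)\triangleq\left(\frac{\sqrt{p-1}+1}{\sqrt{p-1}-1}\right)^{2},
\qquad
p_c(\kappa)\triangleq1+\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^{2}.
\]
These decreasing functions are inverse to each other. Our main theorem says when a fully polynomial-time randomized approximation scheme (FPRAS) exists.

\begin{theorem}\label{thm:main}
There is an absolute constant $p_0$ such that the following hold for every fixed rational $p\ge p_0$ and every fixed $\kappa>1$.
\begin{itemize}
\item If $\kappa\le\kappa_c(p)$, then $\ZZ^p$ has an FPRAS on $\kappa$-conditioned matrices.
\item If $\kappa>\kappa_c(p)$, then for some $c>0$ it is \NP-hard to approximate $\ZZ^p$ on $\kappa$-conditioned matrices within a factor of $2^{cn}$.
\end{itemize}
\end{theorem}

The constant $p_0$ comes from Taylor estimates on a compact set, and we have not computed it. For smaller exponents, and for products of different matrices, we locate the critical exponent up to an additive error of $5$. Table~\ref{tab:summary} summarizes the results. We mark hardness results with \xmark{} and algorithms with \cmark.

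\begin{table}[t]
\centering
\caption{Approximating normalizing constants on $\kappa$-conditioned matrices.}\label{tab:summary}
\medskip
\begin{tabular}{|l|l|l|}
\hline
\textbf{quantity} & \textbf{FPRAS} & \textbf{\NP-hard within $2^{cn}$}\\\hline
$\ZZ_2$ & every $\kappa$ \citep{CL26} & \\\hline
$\ZZ^p$, $p\ge p_0$ & \cmark\ $p\le p_c(\kappa)$ (Theorem~\ref{thm:main}) & \xmark\ $p>p_c(\kappa)$ (Theorem~\ref{thm:hard})\\\hline
$\ZZ^p$, $p>2$ & \cmark\ $p\le p_c(\kappa)-5$ (Theorem~\ref{thm:product}) & \xmark\ $p>p_c(\kappa)$ (Theorem~\ref{thm:hard})\\\hline
$\ZZ_m$, $m\ge3$ & \cmark\ $m\le p_c(\kappa)-5$ (Theorem~\ref{thm:product}) & \xmark\ $m>p_c(\kappa)$ (Theorem~\ref{thm:hard})\\\hline
\end{tabular}
\end{table}

\subsection*{\underline{Contribution 1: Inapproximability above the Threshold (Section~\ref{sec:hard})}}

\paragraph{\xmark\ Hardness whenever $\kappa>\kappa_c(p)$.}
From a random orthogonal matrix we build a gadget whose E-DPP has the free energy of an Ising model on a tree of degree $p$, even when $p$ is fractional. The gadget has two opposite phases when $\kappa>\kappa_c(p)$, and weakly coupled gadgets encode \textsc{MaxCut}. For example, $\ZZ_3(\mat{A},\mat{A},\mat{A})$ is hard as soon as the condition number may exceed $17+12\sqrt2\approx33.97$.

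\subsection*{\underline{Contribution 2: Tractability of Products (Section~\ref{sec:product})}}

\paragraph{\cmark\ An FPRAS within five factors of the threshold.}
We show that the Glauber dynamics mixes rapidly for the product of up to $p_c(\kappa)-5$ arbitrary $\kappa$-conditioned DPPs. The proof expresses all pairwise interactions at a configuration $x$ through the squared entries of one matrix $\mat{O}(x)$ of norm at most $1$.

\subsection*{\underline{Contribution 3: Tractability up to the Threshold (Section~\ref{sec:sharp})}}

\paragraph{\cmark\ An FPRAS for E-DPPs whenever $\kappa\le\kappa_c(p)$.}
This is the main technical step. For large $p$ between $p_c(\kappa)/2$ and $p_c(\kappa)$, we prove that the spectral gap is at least $1-p/p_c(\kappa)$. We use a sum-of-squares inequality for $\mat{O}(x)$ that retains the cancellations between different pairs of items. It reduces the problem to a quadratic form in three variables for each pair. At the worst parameters, this form vanishes to second order in the strength of the interaction, and its third-order term is positive.

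\subsection*{\underline{Contribution 4: Extensions to the Fixed-Size Case (Section~\ref{sec:fixed})}}

\paragraph{\cmark\,\xmark\ The same thresholds for subsets of size $k$.}
Our spectral gaps are uniform over all quality scores. This lets us impose a size constraint without moving any of the bounds.

\subsection{Related Work}

\citet{KT12} asked for the complexity of $\ZZ^p$. Exact computation of $\ZZ_2$ is \#\textsf{P}-hard \citep{Gur05,Gil14}. There is an FPRAS for $\ZZ^p$ when $p\le1$ \citep{ALOV19}. The recent algorithms for counting common bases of two matroids \citep{OAI26,CL26} have led to an FPRAS for $\ZZ_2$ \citep[Corollary~C.13]{CL26}. On the negative side, \citet{OM21} proved the inapproximability of $\ZZ_3$, and \citet{Ohs22} proved that of $\ZZ^p$ for $p\ge10^{10^{13}}$. Neither result concerns the condition number.

Two earlier algorithms use \emph{spectral assumptions}. \citet{MSJ18} bound mixing times for E-DPPs in terms of $p$ and the eigenvalues of $\mat{A}$. \citet{Bar20} approximates $\ZZ^p(\mat{A})$ for integer $p$ in quasi-polynomial time when $\|\mat{A}\|$ is bounded by a constant less than $1$. We know of no matching hardness result for either. In physics, \citet{RR24} studied E-DPPs of graph Laplacians by the cavity method and observed no phase transition at finite $p$.

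\emph{Sharp computational thresholds} are known for two-spin systems of bounded degree \citep{Wei06,Sly10,SST14,SS14,GSV16} and for Ising models under a spectral constraint \citep{EKZ22,GKK24}. Our reduction follows the scheme of \citet{Sly10}, in which the phases of gadgets encode a cut; \citet{GKK24} use this scheme with mean-field gadgets. The expected determinant of our gadget is a finite free convolution \citep{MSS22}.

The threshold itself has two familiar forms. With $\eta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the condition $\kappa\le\kappa_c(p)$ reads $(p-1)\eta^2\le1$. This is the uniqueness condition for the Ising model on the $p$-regular tree with $\tanh\beta=\eta^2$. It is also the condition for $(2,p)$-hypercontractivity of the noise operator on the cube \citep{Bon70,Bec75}. Our proofs use neither fact.

Bounding a spectral gap by \emph{squaring the generator} is classical \citep{FNW92,BCDP06}. It is also the method of \citet{CL26}, who survey its recent uses. Our new ingredients are the inequality of Lemma~\ref{lem:sos} and the choice of its parameters.

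\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A \emph{contraction} is a matrix of operator norm at most $1$. Logarithms are natural, $H$ is entropy, and $\KL$ is relative entropy. Input matrices are rational. Exponents are fixed positive rationals, so weights can be evaluated to any polynomial number of bits. An \emph{FPRAS} returns an estimate within a factor $\mathrm{e}^{\pm\epsilon}$ with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$.

\subsection{Spin Representation}

Identify $S$ with the vector $x\in\{\pm1\}^n$ that equals $+1$ exactly on $S$, and let $\mat{X}=\diag(x)$. Let $\mat{M}$ be symmetric with $\|\mat{M}\|<1$, and let $\mat{R}=(\mat{I}+\mat{M})(\mat{I}-\mat{M})^{-1}$. With $\mat{P}=(\mat{I}+\mat{X})/2$, we have
\begin{equation}\label{eq:cayley}
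\det(\mat{R}_{S,S})=\det(\mat{P}\mat{R}+\mat{I}-\mat{P})=\frac{\det(\mat{I}+\mat{X}\mat{M})}{\det(\mat{I}-\mat{M})}.
\end{equation}
Except in Section~\ref{sec:hard}, we put
\[
\eta\triangleq\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\theta\triangleq\eta^2,\qquad\text{so that}\quad p_c(\kappa)=\frac{1+\theta}{\theta}.
\]
The spectrum of $\mat{R}$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$ if and only if $\mat{M}=\eta\mat{W}$ for a symmetric contraction $\mat{W}$. Define
\[
\mu_{\mat{W}}(x)\triangleq\det(\mat{I}+\eta\mat{X}\mat{W})\in[(1-\eta)^n,(1+\eta)^n].
\]
For $\kappa$-conditioned matrices, the distribution with weights $\prod_\ell\det(\mat{A}^\ell_{S,S})^{p_\ell}$ therefore has the form
\begin{equation}\label{eq:pi}
\pi(x)\propto\mathrm{e}^{\langle h,x\rangle}\prod_{\ell\in[m]}\mu_{\mat{W}^\ell}(x)^{p_\ell},
\end{equation}
where the $\mat{W}^\ell$ are symmetric contractions and $h\in\mathbb{R}^n$ absorbs the diagonal scalings. We call $p=\sum_\ell p_\ell$ the \emph{total exponent}. E-DPPs have $m=1$, and $\Pi$-DPPs have all $p_\ell=1$.

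\subsection{Glauber Dynamics}

Let $\E_i$ denote expectation over $x_i$ given the other coordinates. Then $\calD_if\triangleq f-\E_if$ defines an orthogonal projection in $L^2(\pi)$. Put $\calL\triangleq\sum_i\calD_i$. The \emph{Glauber dynamics} has transition operator $\mathrm{Id}-\calL/n$. We write $\gap(\pi)$ for the smallest nonzero eigenvalue of $\calL$, that is, the best constant in
\begin{equation}\label{eq:poincare}
\gap(\pi)\Var(f)\le\sum_i\E[(\calD_if)^2].
\end{equation}
We use two standard lemmas.

\begin{lemma}\label{lem:square}
If $\lambda\sum_i\E[(\calD_if)^2]+2\sum_{i<j}\E[\calD_if\,\calD_jf]\ge0$ for all $f$, then $\gap(\pi)\ge1-\lambda$.
\end{lemma}
\begin{proof}
The hypothesis says that $\calL^2\succeq(1-\lambda)\calL$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\pi$ be a positive distribution on $\{\pm1\}^2$ with $\pi_{+-}\pi_{-+}=\mathrm{e}^{4\beta}\pi_{++}\pi_{--}$, where $\beta\ge0$. Then $\langle\calD_1f,\calD_2f\rangle\ge-\tanh\beta\cdot\|\calD_1f\|\,\|\calD_2f\|$ in $L^2(\pi)$.
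\end{lemma}
\begin{proof}
Assume $\E f=0$. Write $f=f'+f''$, where $f'$ lies in the plane spanned by the two centered coordinates and $f''$ is orthogonal to it. Then $\calD_if=\calD_if'+f''$, and $\calD_if'$ lies in that plane and is orthogonal to the other centered coordinate. Hence $|\langle\calD_1f',\calD_2f'\rangle|=\varrho\,\|\calD_1f'\|\,\|\calD_2f'\|$, where $\varrho$ is the absolute correlation of $x_1$ and $x_2$. It remains to bound $\varrho$. Put $a=\sqrt{\pi_{+-}\pi_{-+}}$ and $b=\sqrt{\pi_{++}\pi_{--}}$. The covariance is $4(b^2-a^2)$, and each variance is at least $4(a+b)^2$ by Cauchy--Schwarz. Thus $\varrho\le(a-b)/(a+b)=\tanh\beta$.
\end{proof}

\section{Fundamental Properties of Well-Conditioned DPPs}\label{sec:property}

\subsection{The Interaction Matrix}

For a symmetric contraction $\mat{W}$ and a configuration $x$, define
\[
\mat{O}_{\mat{W}}(x)\triangleq(\mat{W}+\eta\mat{X})(\mat{I}+\eta\mat{X}\mat{W})^{-1}
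=\eta\mat{X}+(1-\theta)\mat{W}(\mat{I}+\eta\mat{X}\mat{W})^{-1}.
\]

\begin{lemma}\label{lem:cavity}
The matrix $\mat{O}_{\mat{W}}(x)$ is a symmetric contraction. Moreover, for every $T\subseteq[n]$ there are a number $C>0$ and a symmetric contraction $\mat{W}'$ indexed by $T$, both depending on $x$ only through the coordinates outside $T$, such that
\[
\mu_{\mat{W}}(x)=C\,\mu_{\mat{W}'}(x_T),\qquad\mat{O}_{\mat{W}}(x)_{T,T}=\mat{O}_{\mat{W}'}(x_T).
\]
\end{lemma}
\begin{proof}
Symmetry follows from the Neumann series. The norm bound follows from
\[
\|(\mat{I}+\eta\mat{X}\mat{W})y\|^2-\|(\mat{W}+\eta\mat{X})y\|^2=(1-\theta)(\|y\|^2-\|\mat{W}y\|^2)\ge0.
\]
Let $F=[n]\setminus T$ and split $\mat{X}=\mat{X}_T+\mat{X}_F$ accordingly. Put $\mat{N}=\mat{W}(\mat{I}+\eta\mat{X}_F\mat{W})^{-1}$, which is symmetric, and $\mat{W}'=\mat{N}_{T,T}$. For $v$ supported on $T$, the vector $y=(\mat{I}+\eta\mat{X}_F\mat{W})^{-1}v$ satisfies $y_T=v_T$ and $\|y_F\|=\eta\|(\mat{W}y)_F\|$. Hence
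\[
\|\mat{W}'v_T\|^2=\|(\mat{W}y)_T\|^2\le\|y\|^2-\|(\mat{W}y)_F\|^2\le\|v\|^2.
\]
Finally, $\mat{I}+\eta\mat{X}\mat{W}=(\mat{I}+\eta\mat{X}_T\mat{N})(\mat{I}+\eta\mat{X}_F\mat{W})$, and the rows of the first factor indexed by $F$ are rows of the identity. Taking determinants gives the first identity. Taking the $(T,T)$ block of $\mat{W}(\mat{I}+\eta\mat{X}\mat{W})^{-1}=\mat{N}(\mat{I}+\eta\mat{X}_T\mat{N})^{-1}$ gives the second.
\end{proof}

We record two special cases, writing $O_{ij}$ for the entries of $\mat{O}_{\mat{W}}(x)$. For $T=\{i\}$, the matrix $\mat{W}'$ is a number $s_i\in[-1,1]$ that does not depend on $x_i$, and
\begin{equation}\label{eq:one}
O_{ii}=\frac{s_i+\eta x_i}{1+\eta s_ix_i}.
\end{equation}
For a pair, which we label $T=\{1,2\}$, let $\sigma_1,\sigma_2$ be the diagonal entries of $\mat{W}'$, and let $z\in[0,1]$ be the square of its off-diagonal entry. We call $z$ the \emph{strength} of the pair. Inverting a $2\times2$ matrix gives
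\begin{equation}\label{eq:pair}
\begin{gathered}
\Delta(x_1,x_2)\triangleq\mu_{\mat{W}'}(x_1,x_2)=(1+\eta\sigma_1x_1)(1+\eta\sigma_2x_2)-\theta zx_1x_2,\\
O_{12}^2=\frac{(1-\theta)^2z}{\Delta(x_1,x_2)^2},\qquad
s_1=\sigma_1-\frac{\eta zx_2}{1+\eta\sigma_2x_2},
\end{gathered}
\end{equation}
and symmetrically for $s_2$.

\subsection{From a Spectral Gap to an FPRAS}

\begin{lemma}\label{lem:fpras}
Fix $\kappa$ and the exponents. Suppose that $\gap(\pi)\ge1/\mathrm{poly}(n)$ for all distributions of the form \eqref{eq:pi}. Then, on $\kappa$-conditioned matrices, we can sample approximately in polynomial time, and the normalizing constant has an FPRAS.
\end{lemma}
\begin{proof}
A step of the Glauber dynamics needs only principal minors of the input. The chain is within total variation distance $\epsilon$ of $\pi$ after $\bigO(n\gap(\pi)^{-1}\log(1/(\epsilon\pi_{\min})))$ steps, and $\log(1/\pi_{\min})$ is polynomial in the input size. By Lemma~\ref{lem:cavity}, the form \eqref{eq:pi} is preserved when coordinates are fixed. The usual reduction from counting to sampling \citep{JVV86} now applies: fix the coordinates in turn to their empirically likelier values, estimate the conditional probabilities, and divide the weight of the final configuration by their product.
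\end{proof}

\section{Inapproximability above the Threshold}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix a rational $p>2$ and $\kappa>\kappa_c(p)$. For some $c>0$, it is \NP-hard to approximate $\ZZ^p(\mat{A})$ within a factor of $2^{cn}$ for symmetric $\mat{A}\in\mathbb{Q}^{n\times n}$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Unless $\RP=\NP$, these E-DPPs cannot be sampled within total variation distance $1/3$ in polynomial time.
\end{theorem}

In this section, $\eta$ is a rational number with $(p-1)^{-1/2}<\eta<(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $\theta=\eta^2$. Thus $(p-1)\theta>1$. Constants in $\bigO(\cdot)$ depend only on $p$ and $\eta$.

\subsection{A Gadget with Two Phases}

For an $r\times r$ orthogonal matrix $\mat{U}$, the \emph{gadget} is
\[
\mat{W}_{\mat{U}}\triangleq\begin{bmatrix}\mat{0}&\mat{U}\\\mat{U}^\top&\mat{0}\end{bmatrix}.
\]
Its configurations are pairs $y=(y',y'')$ of vectors in $\{\pm1\}^r$. The \emph{profile} of $y$ is the pair $(b',b'')$ of averages of $y'$ and $y''$. Similarly, a distribution $P$ on $\{\pm1\}^2$ has marginals $P',P''$, and its profile is the pair of their means. Call $P$ an \emph{$r$-type} if its probabilities are multiples of $1/r$. Define
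\[
\Psi(P)\triangleq p\,\E_P\log(1-\theta x_1x_2)+pH(P)-(p-1)\bigl(H(P')+H(P'')\bigr),
\qquad
\tau\triangleq\frac{b'+\theta b''}{1-\theta^2}.
\]
We write $\tau(y)$ and $\tau(P)$ for the value of $\tau$ on the corresponding profile. Let $\Psi_*$ be the maximum of $\Psi$, and let $\tau_*$ be the largest value of $|\tau(P)|$ at a maximizer.

\begin{lemma}\label{lem:phases}
We have $\tau_*>0$, and both $\tau_*$ and $-\tau_*$ are attained at maximizers of $\Psi$.
\end{lemma}
\begin{proof}
Let $P_0=(1-\theta x_1x_2)/4$, and let $\upsilon$ be uniform on $\{\pm1\}$. Then
\[
\Psi(P)=\log4-p\KL(P\|P_0)+(p-1)\bigl(\KL(P'\|\upsilon)+\KL(P''\|\upsilon)\bigr).
\]
So $\Psi\le\log4$ on the profile $(0,0)$. The distribution $P=P_0\cdot(1+t(x_1-x_2))$ has means $\pm t(1+\theta)$ and satisfies $\KL(P\|P_0)=t^2(1+\theta)+\bigO(t^3)$. Hence
\[
\Psi(P)=\log4+t^2(1+\theta)\bigl((p-1)\theta-1\bigr)+\bigO(t^3),
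\]
which exceeds $\log4$ for small $t>0$. Every maximizer thus has $(b',b'')\ne(0,0)$, so $b'+\theta b''$ and $b''+\theta b'$ are not both zero. The lemma follows because $\Psi$ is invariant under swapping the two coordinates and under negating both.
\end{proof}

Let $\mat{\Gamma}(y)$ be the upper left $r\times r$ block of $(\diag(y)+\eta\mat{W}_{\mat{U}})^{-1}$.

\begin{lemma}\label{lem:gadget}
For every $\epsilon>0$ and all large $r$, there are rational orthogonal $r\times r$ matrices $\mat{U},\mat{V}$ with the following properties.
\begin{enumerate}
\item For every profile, the sum of $\mu_{\mat{W}_{\mat{U}}}(y)^p$ over the configurations $y$ with that profile is $\exp(r\max_P\Psi(P)+\bigO(\epsilon r))$, where $P$ ranges over the $r$-types with that profile.
\item For all $y$ and $\tilde y$, we have $\tr(\mat{\Gamma}(y)\mat{V}\mat{\Gamma}(\tilde y)\mat{V}^\top)=r\,\tau(y)\tau(\tilde y)+\bigO(\epsilon r)$.
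\end{enumerate}
\end{lemma}
\begin{proof}
We use concentration of the Haar measure on $\mathrm{SO}(r)$ \citep[Theorem~5.17]{Mec19}: if $F$ is $L$-Lipschitz in the Frobenius norm, then
\[
\Pr[|F-\E F|\ge t]\le2\exp\bigl(-(r-2)t^2/(24L^2)\bigr).
\]
Our functions have $L=\bigO(\sqrt r)$, so the bound is $2\exp(-\Omega(t^2))$.

Fix $y$, put $\mat{Y}'=\diag(y')$ and $\mat{Y}''=\diag(y'')$, and let $F(\mat{U})=\log\mu_{\mat{W}_{\mat{U}}}(y)$. On the convex set of contractions $\mat{U}$, the gradient of $F$ has operator norm $\bigO(1)$, so $L=\bigO(\sqrt r)$. The tail bound gives $\log\E\,\mathrm{e}^F=\E F+\bigO(1)$. By a union bound, some $\mat{U}$ satisfies $|F(\mat{U})-\log\E\,\mathrm{e}^F|<\epsilon r$ for all $4^r$ configurations $y$.

By the Cauchy--Binet formula,
\[
\mathrm{e}^{F(\mat{U})}=\det(\mat{I}-\theta\mat{Y}'\mat{U}\mat{Y}''\mat{U}^\top)
=\sum_{|S|=|T|}(-\theta)^{|S|}\det(\mat{U}_{S,T})^2\prod_{i\in S}y'_i\prod_{j\in T}y''_j.
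\]
By symmetry, $\E\det(\mat{U}_{S,T})^2=1/\binom{r}{|S|}$, and the same holds for a uniformly random permutation matrix. So $\E\,\mathrm{e}^F$ is the mean of $\prod_i(1-\theta y'_iy''_{\varsigma(i)})$ over permutations $\varsigma$. Let $P$ be an $r$-type with the profile of $y$. By Stirling's formula, the pairs $(y'_i,y''_{\varsigma(i)})$ have empirical distribution $P$ with probability
\[
\exp\bigl(r(H(P)-H(P')-H(P''))+\bigO(\log r)\bigr).
\]
There are at most $r+1$ such types, and $\exp(r(H(P')+H(P''))+\bigO(\log r))$ configurations share the profile. This proves the first property.

For the second, put $\mat{Z}=\mat{U}\mat{Y}''\mat{U}^\top$. The Schur complement formula gives
\[
\mat{\Gamma}(y)=(\mat{Y}'-\theta\mat{Z})^{-1}=\sum_{j\ge0}\theta^j(\mat{Y}'\mat{Z})^j\mat{Y}'.
\]
Both $\mat{Y}'$ and $\mat{Z}$ are involutions. Hence $(\mat{Y}'\mat{Z})^j\mat{Y}'$ is conjugate to $\mat{Y}'$ for even $j$ and to $\mat{Z}$ for odd $j$, and $\tr\mat{\Gamma}(y)=r\tau(y)$. For Haar-random $\mat{V}$, the trace in the second property is $\bigO(\sqrt r)$-Lipschitz and has mean $\tr\mat{\Gamma}(y)\tr\mat{\Gamma}(\tilde y)/r$. A union bound over the $16^r$ pairs gives $\mat{V}$. Finally, rational matrices are dense in $\mathrm{SO}(r)$, so we may take $\mat{U}$ and $\mat{V}$ rational.
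\end{proof}

\subsection{Reduction from \textsc{MaxCut}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For an $N$-vertex cubic graph $G=([N],E)$, let
\[
C(G)\triangleq\max_{\zeta\in\{\pm1\}^N}\Bigl(-\sum_{uv\in E}\zeta_u\zeta_v\Bigr)=2\,\textsc{MaxCut}(G)-|E|.
\]
For an absolute constant $c_0>0$, it is \NP-hard to estimate $C(G)$ within an additive error of $c_0N$ \citep{BK99}. We choose three constants in order: a small $\delta>0$, a much smaller rational $\epsilon>0$, and a large $r$. Let $\mat{U},\mat{V}$ be given by Lemma~\ref{lem:gadget} with error parameter $\epsilon^3$. They do not depend on $G$.

Let $n=2rN$, and let $\mat{M}_0$ be block diagonal with one block $\eta\mat{W}_{\mat{U}}$ for each vertex. Define a symmetric matrix $\mat{M}_1$ as follows. For each edge $uv$ with $u<v$, place $\mat{V}$ between the first half of gadget $u$ and the first half of gadget $v$, and place $\mat{V}^\top$ in the transposed position. All other entries are zero, so $\|\mat{M}_1\|\le3$. The reduction outputs
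\[
\mat{A}=(\mat{I}+\mat{M})(\mat{I}-\mat{M})^{-1},\qquad\text{where }\mat{M}=\mat{M}_0+\epsilon\mat{M}_1.
\]
Since $\|\mat{M}\|\le\eta+3\epsilon$, the spectrum of $\mat{A}$ is as required. By \eqref{eq:cayley}, $\ZZ^p(\mat{A})$ is a known multiple of $Z\triangleq\sum_x\det(\mat{I}+\mat{X}\mat{M})^p$.

Let $y^v$ be the restriction of $x$ to gadget $v$, and put $\mat{G}=(\mat{X}+\mat{M}_0)^{-1}$. Then $\mat{I}+\mat{X}\mat{M}=(\mat{I}+\mat{X}\mat{M}_0)(\mat{I}+\epsilon\mat{G}\mat{M}_1)$. The matrix $\mat{G}$ is block diagonal with norm $\bigO(1)$, so $\tr(\mat{G}\mat{M}_1)=0$. Lemma~\ref{lem:gadget} gives
\begin{align*}
\log\det(\mat{I}+\epsilon\mat{G}\mat{M}_1)
&=-\tfrac12\epsilon^2\tr\bigl((\mat{G}\mat{M}_1)^2\bigr)+\bigO(\epsilon^3n)\\
&=-\epsilon^2r\sum_{uv\in E}\tau(y^u)\tau(y^v)+\bigO(\epsilon^3n).
\end{align*}
Define
\[
\Phi(P_1,\ldots,P_N)\triangleq\sum_v\Psi(P_v)-p\epsilon^2\sum_{uv\in E}\tau(P_u)\tau(P_v).
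\]
Each list of $N$ profiles contributes $\exp(r\max\Phi+\bigO(\epsilon^3n))$ to $Z$, where the maximum is over $r$-types with those profiles. There are $(r+1)^{2N}$ lists, and $\Psi$ and $\tau$ are uniformly continuous. For large $r$ we obtain $\log Z=r\Phi_*+\bigO(\epsilon^3n)$, where $\Phi_*$ is the unrestricted maximum of $\Phi$.

We claim that
\[
p\epsilon^2\tau_*^2\,C(G)\le\Phi_*-N\Psi_*\le p\epsilon^2(\tau_*+\delta)^2\,C(G).
\]
The lower bound follows from Lemma~\ref{lem:phases}. For the upper bound, compactness gives $c_\delta>0$ such that $\Psi(P)\le\Psi_*-c_\delta$ whenever $|\tau(P)|\ge\tau_*+\delta$. Replacing such a $P_v$ by a maximizer of $\Psi$ gains at least $c_\delta$ and loses $\bigO(\epsilon^2)$. For small $\epsilon$ we may therefore assume that $|\tau(P_v)|\le\tau_*+\delta$ for all $v$. The edge sum is multi-affine, so its extreme values on this box occur at corners. This proves the claim, and hence
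\[
\frac{\log Z}{r}=N\Psi_*+p\epsilon^2\tau_*^2\,C(G)+\bigO(\delta\epsilon^2N).
\]
An approximation of $Z$ within a factor of $\exp(\bigO(\epsilon^3n))$ now determines $C(G)$ within $\bigO(\delta N)$. For small $\delta$ this is less than $c_0N$, which proves the first assertion.

For the second, note that with probability at least $0.99$, the list of profiles of an exact sample contributes at least $Z/(100(r+1)^{2N})$. We can compute this contribution within a factor of $\exp(\bigO(\epsilon^3n))$ by maximizing $\Psi$ at each vertex separately. A sampler with error $1/3$ thus estimates $C(G)$ with probability above $0.65$. This gives $\NP\subseteq\textsf{BPP}$, and so $\RP=\NP$.
\end{proof}

\section{Tractability of Products}\label{sec:product}

\begin{theorem}\label{thm:product}
Every distribution of the form \eqref{eq:pi} with total exponent $p$ satisfies
\[
\gap(\pi)\ge1-p\,C_\theta,\qquad\text{where }C_\theta\triangleq\frac{\theta(1+\theta)}{(1-\theta)^3}.
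\]
In particular, on $\kappa$-conditioned matrices, $\ZZ_m$ has an FPRAS if $m\le p_c(\kappa)-5$, and $\ZZ^p$ has an FPRAS if $p\le p_c(\kappa)-5$.
\end{theorem}

We first bound the interactions created by a single matrix. In the notation of \eqref{eq:pair}, define
\[
\beta_{12}\triangleq\frac14\log\frac{\Delta(+,-)\Delta(-,+)}{\Delta(+,+)\Delta(-,-)},
\qquad
w_{12}\triangleq\frac{(1-\theta)^2z}{\max_{x_2}\min_{x_1}\Delta(x_1,x_2)^2}.
\]
This defines $\beta_{ij}$ and $w_{ij}$ for every ordered pair. Neither depends on $x_i$ or $x_j$.

\begin{lemma}\label{lem:weights}
At every configuration, $\sum_{j\ne i}w_{ij}\le1$ and $0\le\beta_{ij}\le C_\theta\sqrt{w_{ij}w_{ji}}$.
\end{lemma}
\begin{proof}
Let $x^*$ be obtained from $x$ by choosing $x_i$ to minimize $\mu_{\mat{W}}$. By \eqref{eq:pair}, $w_{ij}\le O_{ij}(x^*)^2$ for every $j\ne i$. The first claim follows because $\mat{O}_{\mat{W}}(x^*)$ is a contraction.

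Put $a=\Delta(+,-)\Delta(-,+)$ and $b=\Delta(+,+)\Delta(-,-)$. Expanding \eqref{eq:pair} gives $a-b=4\theta z\ge0$. The $2\times2$ matrix $\mat{R}'=(\mat{I}+\eta\mat{W}')(\mat{I}-\eta\mat{W}')^{-1}$ has condition number at most $\kappa$. By \eqref{eq:cayley},
\[
\frac ba=\frac{\det\mat{R}'}{R'_{11}R'_{22}}\ge\frac{4\det\mat{R}'}{(\tr\mat{R}')^2}\ge\frac{4\kappa}{(1+\kappa)^2}=\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^2.
\]
Therefore
\[
\beta_{12}\le\frac{\sinh2\beta_{12}}{2}=\frac{\theta z}{\sqrt{ab}}\le\frac{1+\theta}{1-\theta}\cdot\frac{\theta z}{a}.
\]
Let $x_2$ and $x_1$ attain the outer maxima in $w_{12}$ and $w_{21}$, respectively. Then
\[
\sqrt{w_{12}w_{21}}\ge\frac{(1-\theta)^2z}{\Delta(-x_1,x_2)\Delta(x_1,-x_2)}\ge\frac{(1-\theta)^2z}{a},
\]
since the middle denominator is $a$ or $b$. The last two displays give the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
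Write $g_i=\calD_if$, and condition on the coordinates outside $\{i,j\}$. Lemma~\ref{lem:two} applies with $\beta=\sum_\ell p_\ell\beta^\ell_{ij}$. Using $\tanh\beta\le\beta$, Lemma~\ref{lem:weights} and the AM--GM inequality, and then averaging, we obtain
\[
2\,\E[g_ig_j]\ge-C_\theta\sum_\ell p_\ell\,\E\bigl[w^\ell_{ij}g_i^2+w^\ell_{ji}g_j^2\bigr].
\]
The sum over all pairs is at least $-pC_\theta\sum_i\E[g_i^2]$, and Lemma~\ref{lem:square} gives the gap. If $p\le p_c(\kappa)-5=(1-4\theta)/\theta$, then $pC_\theta\le(1-4\theta)(1+\theta)/(1-\theta)^3<1$, and Lemma~\ref{lem:fpras} applies.
\end{proof}

\section{Tractability up to the Threshold}\label{sec:sharp}

We now consider a single matrix and remove the additive loss in Theorem~\ref{thm:product}.

\begin{theorem}\label{thm:gap}
There is an absolute constant $\eta_0\in(0,1/15]$ with the following property. Let $0<\eta\le\eta_0$, and suppose that
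\[
\lambda\triangleq\frac{p}{p_c(\kappa)}=\frac{p\theta}{1+\theta}\in[1/2,1].
\]
Then $\pi(x)\propto\mathrm{e}^{\langle h,x\rangle}\mu_{\mat{W}}(x)^p$ satisfies $\gap(\pi)\ge1-\lambda$ for every symmetric contraction $\mat{W}$ and every $h$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second statement follows from Theorem~\ref{thm:hard}. For the first, let $p_0=1+\eta_0^{-2}$. Increasing $\kappa$ enlarges the class of inputs, so we may assume that $\kappa=\kappa_c(p)$. Then $\eta\le\eta_0$. Let $\pi'$ be obtained from $\pi$ by lowering the exponent to $p-1/n$. Theorem~\ref{thm:gap} gives $\gap(\pi')\ge1/(pn)$.

The ratio $\pi/\pi'$ is proportional to $\mu_{\mat{W}}^{1/n}$, which lies in $[1-\eta,1+\eta]$. So its maximum is at most twice its minimum. Each of $\Var(f)$ and $\E[(\calD_if)^2]$ is the minimum of $\E[(f-g)^2]$ over a space of functions $g$ that does not depend on the distribution. Hence \eqref{eq:poincare} gives $\gap(\pi)\ge\gap(\pi')/2\ge1/(2pn)$, and Lemma~\ref{lem:fpras} applies.
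\end{proof}

The rest of this section proves Theorem~\ref{thm:gap}. All constants in $\bigO(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\eta\le1/15$.

\subsection{A Sum-of-Squares Inequality}

When $s=\omega=0$, the next lemma is Schur's product theorem for $\mat{I}+\mat{O}$ and $\mat{I}-\mat{O}$. The vectors $s$ and $\omega$ recover part of the slack in that theorem.

\begin{lemma}\label{lem:sos}
Let $\mat{O}$ be a symmetric contraction. Let $\phi,s,u\in\mathbb{R}^n$ and $\omega\in[0,1]^n$, with $|u_i|\le5\eta$ for all $i$. Define
\begin{align*}
J_{ij}&\triangleq1+u_iu_j+s_iu_j+s_ju_i,\\
J_i&\triangleq(1+O_{ii}^2)(1+u_i^2+2s_iu_i)-4O_{ii}(s_i+u_i)+2s_i^2.
\end{align*}
Then
\begin{equation}\label{eq:sos}
\sum_i(J_i+3\eta\omega_i)\phi_i^2+\sum_{i<j}O_{ij}^2\Bigl(2J_{ij}\phi_i\phi_j-(1-15\eta)\frac{\omega_i+\omega_j}{2}(\phi_i+\phi_j)^2\Bigr)\ge0.
\end{equation}
\end{lemma}
\begin{proof}
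Replace $\mat{O}$ by the symmetric orthogonal matrix
\[
\begin{bmatrix}\mat{O}&\sqrt{\mat{I}-\mat{O}^2}\\\sqrt{\mat{I}-\mat{O}^2}&-\mat{O}\end{bmatrix},
\]
and pad the four vectors with zeros. This can only decrease the left side of \eqref{eq:sos}. So we may assume that $\mat{O}^2=\mat{I}$. Put
\[
\mat{D}=\diag(\phi_i),\quad\mat{E}=\diag(u_i\phi_i),\quad
\mat{Y}=\tfrac12(\mat{D}\mat{O}+\mat{O}\mat{D}),\quad
\mat{T}=\mat{Y}-\tfrac12(\mat{E}+\mat{O}\mat{E}\mat{O}).
\]
We bound the off-diagonal part of $\mat{T}$ from above and from below.

Since $\mat{O}\mat{Y}\mat{O}=\mat{Y}$, we have
\[
2\|\mat{T}\|_F^2=\tr(\mat{D}^2)+\tr(\mat{D}\mat{O}\mat{D}\mat{O})-4\tr(\mat{Y}\mat{E})+\tr(\mat{E}^2)+\tr(\mat{E}\mat{O}\mat{E}\mat{O}),
\]
that is,
\[
2\|\mat{T}\|_F^2=\sum_i\bigl((1+O_{ii}^2)(1+u_i^2)-4O_{ii}u_i\bigr)\phi_i^2+\sum_{i\ne j}O_{ij}^2(1+u_iu_j)\phi_i\phi_j.
\]
The diagonal entries satisfy
\[
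2T_{ii}=\bigl(2O_{ii}-(1+O_{ii}^2)u_i\bigr)\phi_i-\sum_{j\ne i}O_{ij}^2u_j\phi_j.
\]
Subtracting the inequalities $2T_{ii}^2\ge4s_i\phi_iT_{ii}-2s_i^2\phi_i^2$ gives
\begin{equation}\label{eq:upper}
2\sum_{i\ne j}T_{ij}^2\le\sum_iJ_i\phi_i^2+\sum_{i\ne j}O_{ij}^2J_{ij}\phi_i\phi_j.
\end{equation}

Fix $i$, and let $y$ and $t$ be the $i$th rows of $\mat{Y}$ and $\mat{T}$ without their diagonal entries. The $i$th row of $\mat{O}\mat{D}$ has entries $2Y_{ij}-\phi_iO_{ij}$ for $j\ne i$ and $\phi_iO_{ii}$ for $j=i$. Its norm is therefore at most $2\|y\|+|\phi_i|$. The $i$th rows of $\mat{O}\mat{E}\mat{O}$ and $\mat{O}\mat{E}$ have equal norms, so $2\|y-t\|\le5\eta(2\|y\|+|\phi_i|)$. It follows that
\[
\|t\|^2\ge\|y\|^2-2\|y\|\,\|y-t\|\ge(1-15\eta)\|y\|^2-\tfrac54\eta\,\phi_i^2.
\]
Since $Y_{ij}=O_{ij}(\phi_i+\phi_j)/2$ and $\omega_i\in[0,1]$, we conclude that
\[
2\|t\|^2\ge\omega_i\Bigl(\frac{1-15\eta}{2}\sum_{j\ne i}O_{ij}^2(\phi_i+\phi_j)^2-3\eta\phi_i^2\Bigr).
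\]
Summing over $i$ and comparing with \eqref{eq:upper} proves the lemma.
\end{proof}

\subsection{Reduction to Pairs}

Fix a function $f$. Define
\[
\bar x_i\triangleq\E_i[x_i],\qquad v_i\triangleq1-\bar x_i^2,\qquad
\xi_i\triangleq\tfrac12\bigl(f|_{x_i=1}-f|_{x_i=-1}\bigr).
\]
None of these depends on $x_i$. We have $g_i\triangleq\calD_if=(x_i-\bar x_i)\xi_i$ and $\E_i[g_i^2]=v_i\xi_i^2$.

We apply Lemma~\ref{lem:sos} at every configuration $x$, with $\mat{O}=\mat{O}_{\mat{W}}(x)$, with the numbers $s_i$ of \eqref{eq:one}, and with
\begin{equation}\label{eq:choice}
\phi_i\triangleq v_i\xi_i,\qquad u_i\triangleq\gamma(x_i-c\,\bar x_i),\qquad\text{where}\quad
\gamma\triangleq\frac{2\eta}{1+\theta},\quad c\triangleq\frac12+\frac{1-\theta}{2p\theta}.
\end{equation}
Since $p\theta=\lambda(1+\theta)\ge1/2$, we have $c\le3/2$ and $|u_i|\le5\eta$. We will multiply \eqref{eq:sos} by
\[
K\triangleq\frac{p\theta}{(1-\theta)^2}=\frac{\lambda(1+\theta)}{(1-\theta)^2}.
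\]
The constant $\gamma$ minimizes $J_i$ when $s_i=\bar x_i=0$. The constants $K$ and $c$ will cancel the terms of first and second order in the strength of a pair. Put
\[
\bar\omega_i\triangleq\tfrac12(s_i^2+\bar x_i^2),\qquad d_i\triangleq\lambda-Kv_i\bigl(\E_i[J_i]+3\eta\bar\omega_i\bigr).
\]

\begin{lemma}\label{lem:site}
The quantity $d_i$ is a smooth function of $(\eta,\lambda,s_i,\bar x_i)$, and it is even in the pair $(s_i,\bar x_i)$. Moreover,
\[
d_i=\lambda\bigl(1-(1-\bar x_i^2)(1-s_i^2)\bigr)+\bigO(\eta\bar\omega_i).
\]
In particular, $d_i\ge0$ when $\eta$ is small enough.
\end{lemma}
\begin{proof}
Smoothness follows from \eqref{eq:one}. Negating $x_i$, $s_i$ and $\bar x_i$ negates $O_{ii}$ and $u_i$ and preserves $J_i$, so $d_i$ is even. If $s_i=\bar x_i=0$, then $O_{ii}=\eta x_i$ and $u_i=\gamma x_i$, so
\[
J_i=(1+\theta)(1+\gamma^2)-4\eta\gamma=\frac{(1-\theta)^2}{1+\theta}=\frac\lambda K.
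\]
Thus $d_i$ and its gradient in $(s_i,\bar x_i)$ vanish at the origin for every $\eta$. At $\eta=0$ we have $J_i=1-s_i^2$ and $K=\lambda$. Taylor's theorem gives the estimate. Its main term is at least $\lambda\bar\omega_i$.
\end{proof}

Let $z_0>0$ be a constant to be chosen. Call a pair \emph{heavy} at $x$ if its strength exceeds $z_0$, and \emph{light} otherwise. This depends only on the coordinates outside the pair. Set $\omega_i=1$ if $i$ belongs to a heavy pair, and $\omega_i=\bar\omega_i$ otherwise. Let $\E_{ij}$ denote expectation over $x_i,x_j$ given the other coordinates. Define
\begin{align*}
F_{ij}&\triangleq2g_ig_j+O_{ij}^2\bigl(d_iv_i\xi_i^2+d_jv_j\xi_j^2-2KJ_{ij}\phi_i\phi_j\bigr),\\
G_{ij}&\triangleq K(1-15\eta)\,O_{ij}^2(\phi_i+\phi_j)^2,\\
Q^{\mathrm{light}}_{ij}&\triangleq\E_{ij}\bigl[F_{ij}+\tfrac12(\bar\omega_i+\bar\omega_j)G_{ij}\bigr],\\
Q^{\mathrm{heavy}}_{ij}&\triangleq\E_{ij}\bigl[F_{ij}+G_{ij}-3K\eta(\phi_i^2+\phi_j^2)\bigr].
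\end{align*}
We defer the proof of the next lemma to Section~\ref{subsec:pair}.

\begin{lemma}\label{lem:pairs}
There are absolute constants $z_0,\eta_1>0$ such that, if $\eta\le\eta_1$, then $Q^{\mathrm{light}}_{ij}\ge0$ for every light pair and $Q^{\mathrm{heavy}}_{ij}\ge0$ for every heavy pair.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $\eta_0$ small enough for Lemmas~\ref{lem:site} and~\ref{lem:pairs}. By Lemma~\ref{lem:square}, it suffices to show that
\[
\Sigma\triangleq\lambda\sum_i\E[v_i\xi_i^2]+2\sum_{i<j}\E[g_ig_j]\ge0.
\]
Subtract from $\Sigma$ the expectation of $K$ times the left side of \eqref{eq:sos}. This does not increase it.

In the single sum, bound $\omega_i$ by $\bar\omega_i$ plus the number of heavy pairs containing $i$, and charge the latter part to those pairs. What remains at site $i$ is $\E[d_iv_i\xi_i^2]$. This is at least $\sum_{j\ne i}\E[O_{ij}^2d_iv_i\xi_i^2]$, because $d_i\ge0$ and $\mat{O}$ is a contraction. In the double sum, $(\omega_i+\omega_j)/2$ equals $1$ for a heavy pair and is at least $(\bar\omega_i+\bar\omega_j)/2$ for a light pair. Collecting the terms by pairs gives
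\[
\Sigma\ge\E\Bigl[\sum_{\{i,j\}\text{ light}}Q^{\mathrm{light}}_{ij}+\sum_{\{i,j\}\text{ heavy}}Q^{\mathrm{heavy}}_{ij}\Bigr]\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pairs}}\label{subsec:pair}

Label the pair $\{1,2\}$ and fix all other coordinates. We first show that both quantities are quadratic forms in three variables whose coefficients are smooth functions on a fixed compact box. We then treat light and heavy pairs in turn.

\paragraph{Parametrization.}
By \eqref{eq:pair}, the conditional distribution of $(x_1,x_2)$ is proportional to $\pi_0\rho$, where $\pi_0$ is a product distribution and
\[
\rho(x_1,x_2)=\Bigl(1-\frac{\theta zx_1x_2}{(1+\eta\sigma_1x_1)(1+\eta\sigma_2x_2)}\Bigr)^{\lambda(1+\theta)/\theta}.
\]
Write the means of $\pi_0$ as $a_i=\sin\alpha_i$. We regard
\[
\eta\in[0,\tfrac1{15}],\quad\lambda\in[\tfrac12,1],\quad z\in[0,1],\quad
q=(\sigma_1,\sigma_2,\alpha_1,\alpha_2)\in[-1,1]^2\times[-\tfrac\pi2,\tfrac\pi2]^2
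\]
as independent parameters. The function $\rho$ is smooth and positive on this closed box. At $\eta=0$ it equals $\exp(-\lambda zx_1x_2)$.

Let $\chi_i=(x_i-a_i)/\cos\alpha_i$, and expand $f=f_0+f_1\chi_1+f_2\chi_2+f_3\chi_1\chi_2$ in the resulting orthonormal basis of $L^2(\pi_0)$. Define $t_1=t_1(x_2)$ by requiring that $\rho$ be proportional to $1+t_1x_1$ as a function of $x_1$. Then $t_1$ is smooth, $|t_1|$ is bounded away from $1$, and
\begin{equation}\label{eq:param}
\begin{aligned}
\bar x_1&=\frac{a_1+t_1}{1+a_1t_1},&
\sqrt{v_1}&=\frac{\sqrt{1-t_1^2}}{1+a_1t_1}\cos\alpha_1,\\
g_1&=\frac{1-t_1x_1}{1+a_1t_1}\,\chi_1(f_1+f_3\chi_2),\qquad&
\sqrt{v_1}\,\xi_1&=\frac{\sqrt{1-t_1^2}}{1+a_1t_1}\,(f_1+f_3\chi_2).
\end{aligned}
\end{equation}
The same holds for site $2$. Multiplying any of $1,\chi_1,\chi_2,\chi_1\chi_2$ by $\sqrt{\pi_0}$ gives a product of two numbers of the form $\pm\sin(\pi/4\pm\alpha_i/2)$. Together with \eqref{eq:pair}, this shows that $Q^{\mathrm{light}}$ and $Q^{\mathrm{heavy}}$ are quadratic forms in $(f_1,f_2,f_3)$ whose coefficients are smooth on the whole closed box. All Taylor estimates below are therefore uniform. For a quadratic form, $\bigO(\cdot)$ refers to its coefficients.

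\paragraph{Light pairs: symmetry.}
At $z=0$ we have $\rho=1$ and $O_{12}=0$, so $Q^{\mathrm{light}}=2f_3^2$. Negating $x_1$ and $x_2$ shows that $Q^{\mathrm{light}}$ is invariant under
\[
(q,f_1,f_2,f_3)\mapsto(-q,-f_1,-f_2,f_3).
\]
So the coefficients of $f_1f_3$ and $f_2f_3$ are odd in $q$, and the others are even. Hence
\begin{equation}\label{eq:split}
Q^{\mathrm{light}}=z\,B(\eta,z,q)+\bigO(z\|q\|)\,f_1f_3+\bigO(z\|q\|)\,f_2f_3+(2+\bigO(z))f_3^2,
\end{equation}
where $B$ is a form in $(f_1,f_2)$ that is smooth in the parameters and even in $q$. We evaluate $B$ on two slices of the box. In both, we set $f_3=0$.

\paragraph{Light pairs: the slice $q=0$.}
Write $y=x_1x_2$. The distribution is $(1-ty)/4$, where
\[
t=\tanh\bigl(p\operatorname{artanh}(\theta z)\bigr)=p\theta z+\bigO(z^3).
\]
Thus $\E_{12}[y]=-t$. We have $\bar x_1=-tx_2$, $s_1=-\eta zx_2$, $v_1=1-t^2$ and $\xi_1=f_1$, and symmetrically for site $2$. Hence
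\[
\E_{12}[g_1g_2]=f_1f_2\,\E_{12}[(x_1+tx_2)(x_2+tx_1)]=t(1-t^2)f_1f_2.
\]
Moreover,
\[
KO_{12}^2=p\theta z\bigl(1+2\theta zy+\bigO(z^2)\bigr),\qquad
J_{12}=1+\gamma^2(y+2ct)-2\gamma\eta z+\bigO(z^2).
\]
Multiplying and averaging gives
\begin{equation}\label{eq:cancel}
\E_{12}[KO_{12}^2J_{12}]=p\theta z\Bigl(1+z\bigl[\gamma^2\bigl((2c-1)p\theta+2\theta\bigr)-2\gamma\eta\bigr]+\bigO(z^2)\Bigr).
\end{equation}
By \eqref{eq:choice}, $(2c-1)p\theta+2\theta=1+\theta$ and $\gamma(1+\theta)=2\eta$. So the square bracket is exactly zero. Since $d_i$ and $\bar\omega_i$ are $\bigO(z^2)$, we obtain $B(\eta,z,0)=\bigO(z^2)$ for \emph{every} $\eta$. Therefore $B(\eta,z,0)/z^2$ is smooth.

Now let $\eta=0$ and $\beta=\lambda z$. Then $t=\tanh\beta$, $J_{12}=1$ and $d_i=\lambda t^2$, so
\begin{align*}
zB(0,z,0)&=2\bigl(t(1-t^2)-\beta(1-t^2)^2\bigr)f_1f_2+\beta t^2(1-t^2)(f_1^2+f_2^2)\\
&\qquad+\tfrac12\beta t^2(1-t^2)^2(f_1+f_2)^2\\
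&=\beta^3\bigl(\tfrac43f_1f_2+f_1^2+f_2^2+\tfrac12(f_1+f_2)^2\bigr)+\bigO(z^5).
\end{align*}
The last bracket is at least $(f_1^2+f_2^2)/3$. Since $\lambda\ge1/2$, we conclude that
\begin{equation}\label{eq:slice1}
B(\eta,z,0)\ge\bigl(\tfrac1{24}-\bigO(\eta+z)\bigr)z^2(f_1^2+f_2^2).
\end{equation}

\paragraph{Light pairs: the slice $\eta=z=0$.}
Let $\eta=0$ and $t=\tanh\lambda z$. Then $\rho$ is proportional to $1-tx_1x_2$, and $t_1=-tx_2$, $t_2=-tx_1$. By \eqref{eq:param},
\begin{align*}
\E_{12}[g_1g_2]&=f_1f_2\,\E_{\pi_0}\bigl[\chi_1\chi_2\bigl(1+t(x_1x_2+a_1x_2+a_2x_1+a_1a_2)\bigr)\bigr]+\bigO(z^2)\\
&=\lambda z\cos\alpha_1\cos\alpha_2\,f_1f_2+\bigO(z^2).
\end{align*}
At $z=0$ we have $\phi_i=f_i\cos\alpha_i$. So this term cancels the term containing $J_{12}$ to first order in $z$. With $R=a_1^2+a_2^2+\sigma_1^2+\sigma_2^2$, what remains is $B(0,0,q)=\lambda(B_1+B_2+B_3)$, where
\[
B_i=\bigl(1-(1-a_i^2)(1-\sigma_i^2)\bigr)f_i^2\quad(i=1,2),\qquad
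B_3=\tfrac R4(f_1\cos\alpha_1+f_2\cos\alpha_2)^2.
\]
Assume by symmetry that $a_1^2+\sigma_1^2\ge R/2$. Then $Rf_1^2\le4B_1$. Also,
\[
f_2^2\le a_2^2f_2^2+2(f_1\cos\alpha_1+f_2\cos\alpha_2)^2+2f_1^2.
\]
Since $R\le4$, this gives $Rf_2^2\le4B_2+8B_3+8B_1$. Hence
\begin{equation}\label{eq:slice2}
B(0,0,q)\ge\tfrac1{24}R\,(f_1^2+f_2^2)\ge\Omega(\|q\|^2)(f_1^2+f_2^2).
\end{equation}

\paragraph{Light pairs: conclusion.}
The difference $B(\eta,z,q)-B(\eta,z,0)$ is smooth and even in $q$, so it vanishes at $q=0$ together with its gradient in $q$. Also $B(0,0,0)=0$. By Taylor's theorem,
\[
B(\eta,z,q)=B(\eta,z,0)+B(0,0,q)+\bigO\bigl((\eta+z)\|q\|^2\bigr).
\]
The two mixed terms in \eqref{eq:split} have total absolute value at most $f_3^2+\bigO(z^2\|q\|^2)(f_1^2+f_2^2)$. Using \eqref{eq:slice1} and \eqref{eq:slice2}, we obtain
\[
Q^{\mathrm{light}}\ge\bigl(\Omega(1)-\bigO(\eta+z)\bigr)\,z\,(z^2+\|q\|^2)(f_1^2+f_2^2)+(1-\bigO(z))f_3^2.
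\]
We now fix $z_0>0$ so that the right side is nonnegative whenever $\eta\le z_0$ and $z\le z_0$.

\paragraph{Heavy pairs.}
First let $\eta=0$, and put $\beta=\lambda z\ge z_0/2$. Then $O_{12}^2=z$, $K=\lambda$, $J_{12}=1$ and $d_i\ge\lambda(1-v_i)$. The terms in $\phi_1\phi_2$ cancel, and so
\begin{align*}
Q^{\mathrm{heavy}}&\ge\E_{12}\Bigl[2g_1g_2+\beta\sum_{i=1,2}\bigl((1-v_i)v_i\xi_i^2+v_i^2\xi_i^2\bigr)\Bigr]\\
&=\E_{12}\bigl[2g_1g_2+\beta(g_1^2+g_2^2)\bigr]\ \ge\ (\beta-\tanh\beta)\,\E_{12}[g_1^2+g_2^2],
\end{align*}
where the last step uses Lemma~\ref{lem:two}. By \eqref{eq:param} and the positivity of $\rho$,
\[
\E_{12}[g_1^2+g_2^2]=\E_{12}[v_1\xi_1^2+v_2\xi_2^2]\ge\Omega(1)(f_1^2+f_2^2+f_3^2).
\]
Thus at $\eta=0$ the form $Q^{\mathrm{heavy}}$ is positive definite, uniformly over $z\ge z_0$ and the other parameters. Its coefficients change by $\bigO(\eta)$, so it remains positive definite for all $\eta$ up to some constant $\eta_1\in(0,z_0]$. This proves Lemma~\ref{lem:pairs}. \qed

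\section{Extensions to the Fixed-Size Case}\label{sec:fixed}

Let $\ZZ^p_k$ and $\ZZ_{m,k}$ be the normalizing constants restricted to subsets of size $k$, where $k$ is part of the input.

\begin{corollary}\label{cor:fixed}
The approximation schemes and the inapproximability results of Theorems~\ref{thm:main}, \ref{thm:hard} and~\ref{thm:product} also hold for $\ZZ^p_k$ and $\ZZ_{m,k}$.
\end{corollary}
\begin{proof}
Hardness follows by summing over $k$. For the algorithms we may assume that $k<n$. Let $\pi_t(S)\propto t^{|S|}\pi(S)$. This changes only $h$, so $\gap(\pi_t)\ge\Gamma$ for some $\Gamma=\Omega(1/n)$ that does not depend on $t$.

By continuity, $\pi_t(|S|>k)=1/2$ for some $t\in[\pi_{\min}/2,\,2/\pi_{\min}]$. Apply \eqref{eq:poincare} to the indicator of this event. Its variance is $1/4$, and the right side is at most $n\,\pi_t(|S|=k)$. Hence $\pi_t(|S|=k)\ge\Gamma/(4n)$.

Rounding $t$ to an integer power of $1+1/n$ changes each probability by a factor of at most $\mathrm{e}$, and only polynomially many such powers need to be tried. By sampling we find one for which $\pi_t(|S|=k)=\Omega(\Gamma/n)$, and we estimate this probability to relative error $\epsilon$. Multiplying it by $t^{-k}$ and by the normalizing constant of the tilted weights, estimated with Lemma~\ref{lem:fpras}, gives the answer.
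\end{proof}

\section{Concluding Remarks and Open Questions}

For all large exponents, we determined the exact condition number at which normalizing an E-DPP becomes intractable. For arbitrary products, we determined the critical number of factors up to an additive constant. The following questions remain open.

\begin{itemize}
\item \textbf{Q1.} Does Theorem~\ref{thm:main} hold for every $p>2$? The hardness half does. Our algorithmic proof is perturbative in $\eta$, and for $p=3$ it leaves the threshold between $5.6$ and $33.98$.
\item \textbf{Q2.} Is $\kappa_c(m)$ the exact threshold for $m$ different matrices? The cancellation in \eqref{eq:cancel} needs all factors to give a pair the same strength. Matrices with $2\times2$ blocks encode antiferromagnetic Ising models on unions of $m$ matchings, so a positive answer would include the algorithm for these models up to the uniqueness threshold.
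\item \textbf{Q3.} Is there a deterministic approximation scheme for all $\kappa<\kappa_c(p)$?
\end{itemize}

\begin{thebibliography}{99}
\bibitem[Anari et al.(2019)]{ALOV19} N.~Anari, K.~Liu, S.~Oveis Gharan, and C.~Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In \emph{STOC}, 2019.
\bibitem[Barvinok(2020)]{Bar20} A.~Barvinok. Stability and complexity of mixed discriminants. \emph{Math. Comp.}, 89, 2020.
\bibitem[Beckner(1975)]{Bec75} W.~Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102, 1975.
\bibitem[Berman and Karpinski(1999)]{BK99} P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{ICALP}, 1999.
\bibitem[Bonami(1970)]{Bon70} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20, 1970.
\bibitem[Boudou et al.(2006)]{BCDP06} A.-S. Boudou, P.~Caputo, P.~Dai Pra, and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.}, 232, 2006.
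\bibitem[Chen and Liu(2026)]{CL26} X.~Chen and K.~Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.
\bibitem[Eldan et al.(2022)]{EKZ22} R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.
\bibitem[Fannes et al.(1992)]{FNW92} M.~Fannes, B.~Nachtergaele, and R.~F. Werner. Finitely correlated states on quantum spin chains. \emph{Comm. Math. Phys.}, 144, 1992.
\bibitem[Galanis et al.(2016)]{GSV16} A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. \emph{Combin. Probab. Comput.}, 25, 2016.
\bibitem[Galanis et al.(2024)]{GKK24} A.~Galanis, A.~Kalavasis, and A.~V. Kandiros. On sampling from Ising models with spectral constraints. In \emph{APPROX/RANDOM}, 2024.
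\bibitem[Gillenwater(2014)]{Gil14} J.~Gillenwater. \emph{Approximate Inference for Determinantal Point Processes}. PhD thesis, University of Pennsylvania, 2014.
\bibitem[Gurvits(2005)]{Gur05} L.~Gurvits. On the complexity of mixed discriminants and related problems. In \emph{MFCS}, 2005.
\bibitem[Jerrum et al.(1986)]{JVV86} M.~Jerrum, L.~Valiant, and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, 43, 1986.
\bibitem[Kulesza and Taskar(2012)]{KT12} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5, 2012.
\bibitem[Marcus et al.(2022)]{MSS22} A.~Marcus, D.~Spielman, and N.~Srivastava. Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields}, 182, 2022.
\bibitem[Mariet et al.(2018)]{MSJ18} Z.~Mariet, S.~Sra, and S.~Jegelka. Exponentiated strongly Rayleigh distributions. In \emph{NeurIPS}, 2018.
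\bibitem[Meckes(2019)]{Mec19} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Ohsaka(2022)]{Ohs22} N.~Ohsaka. Some inapproximability results of MAP inference and exponentiated determinantal point processes. \emph{J. Artif. Intell. Res.}, 73, 2022.
\bibitem[Ohsaka and Matsuoka(2021)]{OM21} N.~Ohsaka and T.~Matsuoka. Computational complexity of normalizing constants for the product of determinantal point processes. arXiv:2111.14148, 2021.
\bibitem[OpenAI(2026)]{OAI26} OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, 2026.
\bibitem[Ramezanpour and Rajabpour(2024)]{RR24} A.~Ramezanpour and M.~A. Rajabpour. Statistical physics of principal minors: Cavity approach. arXiv:2405.19904, 2024.
\bibitem[Sinclair et al.(2014)]{SST14} A.~Sinclair, P.~Srivastava, and M.~Thurley. Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs. \emph{J. Stat. Phys.}, 155, 2014.
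\bibitem[Sly(2010)]{Sly10} A.~Sly. Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.
\bibitem[Sly and Sun(2014)]{SS14} A.~Sly and N.~Sun. Counting in two-spin models on $d$-regular graphs. \emph{Ann. Probab.}, 42, 2014.
\bibitem[Weitz(2006)]{Wei06} D.~Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.
\end{thebibliography}

\end{document}
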